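# How many scales does correntropy regression need? Exact learning rates under Linnik noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum correntropy criterion regression (MCCR) with a fixed scale learns at the rate $n^{-2/(2+s)}$, where $s$ is the entropy exponent of the hypothesis space. We determine how far vanishing scales can improve this worst-case rate when the noise has a sharp peak of Linnik type. One scale gives no improvement, however it is chosen. For unbounded peaks, the best sum of $K$ correntropy losses replaces $s$ by exactly $s/(1+r+\dots+r^{K-1})$, with an explicit ratio $r$. The limit $K\to\infty$ is the best exponent of empirical risk minimization with *any* continuous loss of the residual, even one chosen with full knowledge of the distribution. Whenever this exponent is below one, it is strictly below the minimax exponent.

## 1 Introduction

Least squares regression is sensitive to heavy tails, and MCCR is a standard remedy. It uses the bounded loss $\sigma^2(1-e^{-t^2/\sigma^2})$. Feng et al. (2015) analyzed large scales $\sigma$. Feng and Ying (2020) obtained the squared $L^2$ error $n^{-2/(2+s)}$ at a fixed scale, for mixtures of symmetric stable noise. Feng et al. (2020) connected vanishing scales with modal regression. Jing and Yang (2021) took $\sigma=n^\theta$ with $-1/4<\theta<0$, and proved the rate $n^{-(2+8\theta)/(2+s)}$ for symmetric noise with a positive Fourier transform. Their exponent approaches one only as $s$ and $\theta$ tend to zero, and it never exceeds the fixed-scale exponent.

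Among the noises admitted by Jing and Yang is the Linnik law, with Fourier transform $1/(1+|\xi|^\alpha)$. For $\alpha<3/2$ its peak carries infinite Fisher information, which only a narrow kernel can use. This is where a vanishing scale should help, and we ask by how much.

Several earlier works are close to this question. Irregular noise is known to allow faster estimation (Ibragimov and Has'minskii, 1981; Jirak et al., 2014; Baraud et al., 2017). Sums of correntropy losses were proposed by Chen et al. (2018). Maximum likelihood and least squares can be suboptimal on large classes (Birgé and Massart, 1993) and on specially shaped ones (Birgé, 2006; Chatterjee, 2014). Our example borrows an idea from the last two papers: an error in one coordinate buys the freedom to overfit many others. Those counterexamples concern particular losses. To our knowledge, neither the best rate with $K$ scales nor the best rate over all losses has been published.

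We prove three results. First, we find the exact rate with $K$ scales. Second, we prove a lower bound for every continuous loss, and match it with $O(\log n)$ scales. Last, we compute the minimax rate by the testing method of Le Cam and Birgé, which shows that the second bound is not a limit of the information in the data.

Section 2 defines the estimators. Section 3 contains the theorems and proofs, Section 4 gives examples of the exponents, and Section 5 concludes.

## 2 Definition of MCCR with several scales

We observe $n\ge3$ independent copies $(x_i,y_i)$ of $(X,Y)$, where
$$Y=f^*(X)+\varepsilon$$
and $X$ has law $\rho_{\mathcal X}$ on a compact metric space $\mathcal X$. The hypothesis space $\mathcal H\subset C(\mathcal X)$ is compact and contains $f^*$. We normalize so that $\|f\|_\infty\le1$ on $\mathcal H$. For a continuous loss $\ell:\mathbb R\to\mathbb R$, a *minimizer* is any
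$$f_z\in\arg\min_{f\in\mathcal H}\sum_{i=1}^n\ell(y_i-f(x_i)).$$

Put $G_\sigma(t)=e^{-t^2/\sigma^2}$ and
$$\mathcal L_K=\Big\{\sum_{j=1}^K\lambda_j(1-G_{\sigma_j}):\ \lambda_j>0,\ 0<\sigma_j\le1\Big\}.$$
Ordinary MCCR is the case $K=1$. Losses are deterministic and may depend on $n$. We write $\|\cdot\|$ for the $L^2_{\rho_{\mathcal X}}$ norm and $\|\cdot\|_n$ for its empirical version.

## 3 MCCR with Linnik-type noise

### 3.1 Definitions and assumptions

Fix $\alpha\in(0,1)\cup(1,3/2)$ and $s\in(0,2)$.

**Assumption 1 (Noise).** Each conditional density $p_{\varepsilon|x}$ is symmetric, and there are $c_1,c_2>0$ such that, for all $x$ and $\xi$,
$$\frac{c_1}{1+|\xi|^\alpha}\le\widehat{p_{\varepsilon|x}}(\xi)\le\frac{c_2}{1+|\xi|^\alpha}.$$

This implies Assumptions 1 and 2 of Jing and Yang. It covers a Linnik component mixed with Gaussian, Laplace, Cauchy or other symmetric stable components. If the noise has no mean, $f^*$ is the conditional center of symmetry.

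**Assumption 2 (Complexity).** There is $c_3>0$ such that $\log\mathcal N_2(\mathcal H,\eta)\le c_3\eta^{-s}$ for all $\eta>0$. Here $\mathcal N_2$ is the supremum of the empirical $L^2$ covering numbers over all finite samples.

This is the complexity assumption of Jing and Yang. Put $\bar n=n$ if the same bound holds for covering numbers in the supremum norm, and $\bar n=n/\log^2n$ otherwise.

The constants $c,C$ and those in $\lesssim$ and $\asymp$ depend only on $\alpha,s,c_1,c_2,c_3$, and on $K$ in Theorem 1. For $0<\delta<1$ we write $\tau=\log(e/\delta)$.

**Definition 1 (Exponents).** Let
$$a=\min(\alpha,1),\qquad \kappa=2\alpha-a,\qquad r=\frac{(2-s)(2-\kappa)}{s(2+\kappa)},\qquad S_K=\sum_{i=0}^{K-1}r^i,$$
$$\gamma_K=\frac{2}{2+s/S_K},\qquad \gamma_\infty=\min\Big\{1,\frac{2+\kappa}{2(\kappa+s)}\Big\},\qquad \gamma_*=\min\Big\{1,\frac2{\kappa+s}\Big\}.$$

We have $a\le\kappa<2$, and $r<1$ exactly when $\kappa+2s>2$. Summing the geometric series shows that $\gamma_K$ increases strictly to $\gamma_\infty$.

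**Definition 2 (Test model).** Let $\mathcal X_0=\{-1,0\}\cup\{1/j:j\ge1\}$ and
$$\mathcal H_0=\{0\}\cup\big\{f:\ f(-1)\in[\tfrac12,1],\ f(0)=0,\ |f(1/j)|\le j^{-1/s}\text{ for all }j\big\}.$$
The noise is independent of $X$ and has the Linnik density $p$, with $\hat p(\xi)=1/(1+|\xi|^\alpha)$.

The set $\mathcal H_0$ is compact in $C(\mathcal X_0)$. It satisfies Assumption 2 with $\bar n=n$, since a coordinate grid has entropy at most
$$\log(3/\eta)+\sum_{j\le\eta^{-s}}\log(2j^{-1/s}/\eta)\lesssim\eta^{-s}\qquad(0<\eta<1).$$

### 3.2 Theoretical results on convergence rates

All upper bounds hold under Assumptions 1 and 2, for every $\rho_{\mathcal X}$. All lower bounds hold in the test model for $n\ge n_0$, where $n_0$ does not depend on the loss.

**Theorem 1 ($K$ scales).** *Let $K\ge1$, and suppose that $\alpha<1$ or $K=1$.*

*(i) Let $f^*=0$. For every $\ell\in\mathcal L_K$ there is a $\rho_{\mathcal X}$ such that, with probability at least $c$, every minimizer satisfies $\|f_z-f^*\|^2\ge cn^{-\gamma_K}$.*

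*(ii) There is an $\ell\in\mathcal L_K$, depending only on $\bar n,\alpha,s,K$, such that with probability at least $1-\delta$ every minimizer satisfies $\|f_z-f^*\|^2\lesssim\tau\bar n^{-\gamma_K}$.*

For $K=1$, part (ii) recovers the known fixed-scale exponent $2/(2+s)$, and part (i) says that no sequence $\sigma_n\to0$ improves it. For $\alpha<1$, each added scale gives a strictly better exponent. The next theorem shows that no other loss can go beyond the limit of this sequence.

**Theorem 2 (All losses).**

*(i) Let $f^*=0$. There is a $\rho_{\mathcal X}$, depending only on $n,\alpha,s$, such that for every continuous $\ell:\mathbb R\to\mathbb R$, with probability at least $3/4$, some minimizer satisfies*
$$\|f_z-f^*\|^2\ge cn^{-\gamma_\infty}.$$
*If $\ell$ is nonconstant and real analytic, "some" can be replaced by "every".*

*(ii) There is a sum of $O(\log n)$ correntropy losses, depending only on $\bar n,\alpha,s$, such that with probability at least $1-\delta$ every minimizer satisfies $\|f_z-f^*\|^2\lesssim\tau\bar n^{-\gamma_\infty}$. If $\kappa+2s=2$, the bound has an extra factor $\log^3n$.*

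Part (i) requires no symmetry, monotonicity or integrability of the loss. For $\alpha>1$ it includes maximum likelihood with the true density. A convention about ties is unavoidable, because every function minimizes a constant loss.

**Theorem 3 (All estimators).**

*(i) There is a $\rho_{\mathcal X}$ such that every estimator satisfies $\sup_{f^*\in\mathcal H_0}\mathbb E\|\hat f-f^*\|^2\ge cn^{-\gamma_*}$.*

*(ii) Some estimator with values in $\mathcal H$ satisfies $\|\hat f-f^*\|^2\lesssim\tau\bar n^{-\gamma_*}$ with probability at least $1-\delta$. If $\kappa+s=2$, the bound has an extra factor $\log n$.*

When $\kappa+2s>2$ we have $\gamma_\infty<\gamma_*$. Every loss is then suboptimal by a power of $n$, although $s<2$ and the noise is known, symmetric and independent of $X$.

### 3.3 Proofs of Theorems 1, 2 and 3

We begin with five lemmas. Lemma 4 gives the upper bounds for sums of losses, and Lemma 5 is the main step for arbitrary losses. We often use the elementary inequality
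$$\sigma^i|G_\sigma^{(i)}(t+v)|\lesssim G_{2\sigma}(t)\qquad(|v|\le9\sigma,\ i=0,1,2).\tag{1}$$

**Lemma 1.** *Under Assumption 1, for $0<\sigma\le1$ and all $x,u$,*
$$\mathbb E[G_{2\sigma}(\varepsilon-u)\mid x]\lesssim\sigma^a,\tag{2}$$
$$\sigma^\alpha\min(1,u^2/\sigma^2)\lesssim\mathbb E[G_\sigma(\varepsilon)-G_\sigma(\varepsilon-u)\mid x]\lesssim\sigma^{\alpha-2}u^2.\tag{3}$$

**Proof.** As in Fan et al. (2016) and Jing and Yang (2021), write
$$\mathbb E[G_\sigma(\varepsilon-u)\mid x]=\frac{\sigma}{2\sqrt\pi}\int e^{-\sigma^2\xi^2/4}\cos(u\xi)\,\widehat{p_{\varepsilon|x}}(\xi)\,d\xi.$$
The two upper bounds follow from $\cos y\le1$ and $1-\cos y\le y^2/2$. For the lower bound, keep only $1\le\sigma\xi\le2$ and use $\int_1^2(1-\cos yt)\,dt\gtrsim\min(1,y^2)$. ∎

**Lemma 2.** *The Linnik density satisfies $p(t)\asymp|t|^{a-1}$ for $0<|t|\le2$. Moreover, for $0<v\le1$ and $t\ne0$,*
$$h^2(v):=\int\big(\sqrt{p(y)}-\sqrt{p(y-v)}\big)^2dy\lesssim v^\kappa,\qquad \frac1v\int_t^{t+v}p\lesssim p(t).\tag{4}$$

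**Proof.** Linnik's formula (Kotz et al., 2001, Section 4.3) is
$$p(t)=\frac{\sin(\pi\alpha/2)}\pi\int_0^\infty\frac{y^\alpha e^{-y|t|}}{|1+y^\alpha e^{i\pi\alpha/2}|^2}\,dy.$$
The factor multiplying $e^{-y|t|}$ is of order $\min(y^\alpha,y^{-\alpha})$. Thus $p(t)\asymp|t|^{a-1}$ and $|p'(t)|\lesssim|t|^{\alpha-2}$ for $0<|t|\le2$. For $|t|\ge1$ we have $p(t)\asymp|t|^{-1-\alpha}$ and $|p'(t)|\lesssim|t|^{-2-\alpha}$.

The region $|y|\le2v$ contributes $O(v^\kappa)$ to $h^2(v)$. For $\alpha<1$, this is a bound on its mass. For $\alpha>1$, use $|p(y)-p(y-v)|\lesssim v^{\alpha-1}$ and $p\gtrsim1$ there. The remaining region contributes at most $v^2\int_{|y|>v}p'^2/p\lesssim v^\kappa$.

For the last claim, if $|t|\ge2v$ then $p\asymp p(t)$ on $[t,t+v]$. Otherwise the average is $O(v^{a-1})$, while $p(t)\gtrsim v^{a-1}$. ∎

Put $u_k=2^{-k}$ and $\zeta_k=u_k^{-s}/\bar n$. For $w\in\mathcal H-f^*$, let $\mu_k(w)$ be the fraction of sample points with $|w(x_i)|>u_k$.

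**Lemma 3.** *On any $2n$ points and for $0<\eta\le1$, the class $\mathcal H$ has an $\eta$-cover in the supremum norm whose cardinality has logarithm $O((n/\bar n)\eta^{-s})$. With probability at least $1-\delta$,*
$$\|w\|^2\lesssim\|w\|_n^2+\tau/\bar n\qquad\text{for all }w\in\mathcal H-f^*.$$

**Proof.** Under the supremum-norm entropy bound, the first claim is immediate. Otherwise, apply the Varshamov–Gilbert bound to a shattered set. Assumption 2 then shows that the fat-shattering dimension $d$ at scale $\eta/4$ is $O(\eta^{-s})$. A class of $[-1,1]$-valued functions on $m$ points with this dimension has an $\eta$-cover in the supremum norm of logarithmic size $O((d+1)\log^2(2m/\eta))$ (Anthony and Bartlett, 1999, Theorem 12.8). This settles $\eta\ge n^{-1/s}$. For smaller $\eta$, a grid gives $2n\log(3/\eta)\lesssim\eta^{-s}\log n$.

The second claim follows from the usual double-sample argument. Fix $k\ge0$ and $y\ge8$, and suppose that some $w$ satisfies
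$$n\rho_{\mathcal X}(|w|>3u_k)>8n\mu_k(w)+y.\tag{5}$$
By Chebyshev's inequality, with probability at least $1/2$ a second sample has more than $4n\mu_k(w)+y/2$ points with $|w|>3u_k$. Let $g$ approximate $w$ in a $u_k$-cover on the pooled sample. The set $\{i:|g_i|>2u_k\}$ then has more than $y/2$ elements, and more than four fifths of them lie in the second sample.

For a fixed $g$ and a random split of the pooled sample, Hoeffding's inequality bounds the probability of this by $e^{-0.09y}$. Hence (5) has probability at most $2e^{Cn\zeta_k-0.09y}$.

Take $y=C'\tau n\zeta_k$ with $C'$ large. Since $n\zeta_k\ge2^{ks}$, with probability at least $1-\delta$ the event (5) fails for all $k$. Then
$$\|w\|^2\lesssim\sum_ku_k^2\rho_{\mathcal X}(|w|>3u_k)\lesssim\sum_ku_k^2\big(\mu_k(w)+\tau\zeta_k\big)\lesssim\|w\|_n^2+\tau/\bar n.\qquad∎$$

Let $J\ge0$ be the largest integer with $\zeta_J\le u_J^\kappa$, so that $u_J\asymp\bar n^{-1/(\kappa+s)}$. Put
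$$\psi_j=u_j^{1-a/2}(1-G_{u_j}),\qquad \Lambda=\sum_{k=0}^Ju_k^{1-\kappa/2}\zeta_k.$$
Geometric summation gives $\sum_{k\ge J}u_k\sqrt{\zeta_k}\lesssim\Lambda$. It also gives $\Lambda\lesssim\bar n^{-\gamma_\infty}$, except that $\Lambda=(J+1)/\bar n$ when $\kappa+2s=2$.

**Lemma 4.** *Let $\ell=\sum_{j=0}^J\lambda_j\psi_j$, where $\lambda_j\ge0$, $\lambda_0\ge1$ and $\sum_j\lambda_j\lesssim1$. Put*
$$\Delta(u)=\sum_j\lambda_ju_j^{1+\kappa/2}\min(1,u^2/u_j^2).$$
*With probability at least $1-\delta$, every minimizer satisfies*
$$\|f_z-f^*\|^2\lesssim\tau\Lambda+\tau\sum_{k\ge0}\min\Big\{\frac{u_k^{2-s}}{\bar n\Delta(u_k)},\ u_k\sqrt{\zeta_k}\Big\}.\tag{6}$$

**Proof.** Condition on the $x_i$. Let $Z_j(w)$ be the average of $\psi_j(\varepsilon_i-w(x_i))-\psi_j(\varepsilon_i)$ minus its expectation.

Given $w$, choose an approximant $g$ from a $u_k$-cover on the sample, and put $w_k=g\mathbf 1\{|g|>2u_k\}$. Then $|w_k-w|\le3u_k$, and $w_k$ vanishes wherever $|w|\le u_k$.

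Fix $j\le J$ and put $q=u_j^a$. Let $k_j$ be the largest $k$ with $\zeta_k\le q$. Since $a\le\kappa$, we have $k_j\ge J$. Consider the chain
$$0,\ w_j,\ w_{j+1},\ \dots,\ w_{k_j},\ w.$$
The step ending at $w_k$ has at most $e^{Cn\zeta_k}$ possible pairs of endpoints, and it changes at most $n\mu_k(w)$ coordinates. By (1) and (2), each resulting increment of $\psi_j$ is bounded by $Cu_kq^{-1/2}$ and has variance $O(u_k^2)$. Bernstein's inequality therefore bounds this step of $Z_j$ by
$$Cu_k\big(\sqrt{\tau\mu_k(w)\zeta_k}+\tau\zeta_kq^{-1/2}\big).$$
This holds for all $w$ outside an event of probability $2e^{-C'\tau n\zeta_k}$, where $C'$ can be made as large as we wish. These probabilities are summable over $0\le j\le k$.

For the last step, put $k=k_j$. The increments are dominated by $Cu_kq^{-1/2}G_{2u_j}(\varepsilon_i-w_k(x_i))$. By (2), Bernstein's inequality and the same union bound, both the average of these kernel values and its expectation are $O(\tau q)$. Since $q\asymp\zeta_k$, this step is $O(\tau u_k\sqrt{\zeta_k})=O(\tau\Lambda)$.

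The terms $u_k\zeta_kq^{-1/2}$ are at most $u_k^{1-\kappa/2}\zeta_k$ for $j\le k\le J$, and at most $u_k\sqrt{\zeta_k}$ for $J<k\le k_j$. Their sum is $O(\Lambda)$.

Let $\nu_k$ be the fraction of points with $u_k<|w(x_i)|\le2u_k$. We have $\sqrt{\mu_k}\le\sum_{l\le k}\sqrt{\nu_l}$, and $u_k\sqrt{\zeta_k}$ decreases geometrically. Thus, with probability at least $1-\delta/2$, for all $j$ and $w$,
$$|Z_j(w)|\lesssim\tau\Lambda+\sum_ku_k\sqrt{\tau\zeta_k\nu_k}.$$

Now take $w=f_z-f^*$. Minimality and (3) give
$$\frac1n\sum_i\Delta(w(x_i))\lesssim\sum_j\lambda_j|Z_j(w)|.$$
The left side is at least $\|w\|_n^2/4$, and also at least $\sum_k\Delta(u_k)\nu_k$. Therefore
$$\|w\|_n^2\le C\tau\Lambda+\sum_k\big(Cu_k\sqrt{\tau\zeta_k\nu_k}-\Delta(u_k)\nu_k\big).$$
Maximize each term over $0\le\nu_k\le1$ and apply Lemma 3, noting that $\Lambda\ge1/\bar n$. ∎

The last lemma says that a loss which penalizes large shifts must also reward overfitting by small shifts. Truncation at an arbitrary level replaces all moment conditions.

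By (4), we can fix $c_0\in(0,1]$ such that $mh^2(v)\le10^{-4}$ whenever $L\ge1$, $m\le c_0L^\kappa$ and $|v|\le1/L$. Shifting $m$ independent noises by such a $v$ changes their joint law by at most $\sqrt m\,h(v)\le0.01$ in total variation.

**Lemma 5.** *Let $\ell$ be continuous, and let $L,m$ be positive integers with $m\le c_0L^\kappa$. Let $\varepsilon,\varepsilon_1,\dots,\varepsilon_m$ have density $p$ and let $B$ be uniform on $[1/2,1]$, all independent. Put*
$$g=\max_{|v|\le1/L}\sum_{i=1}^m[\ell(\varepsilon_i)-\ell(\varepsilon_i+v)],\qquad \chi=[\ell(\varepsilon-B)-\ell(\varepsilon)]_+.$$
*Then, uniformly in $\ell$ and $T>0$,*
$$\mathbb E\min(\chi,T)\lesssim\frac L{\sqrt m}\,\mathbb E\min(g,T).$$

**Proof.** Write $D_v(t)=\ell(t)-\ell(t+v)$ and $\Sigma_v=\sum_{i\le m}D_v(\varepsilon_i)$. Fix any $x>0$ with $\mathbb P(g>x)\le0.01$.

*Step 1: small increments.* Let $|v|\le1/L$. Replacing every $\varepsilon_i$ by $\varepsilon_i-v$ turns $\Sigma_v$ into $-\Sigma_{-v}$. Hence
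$$\mathbb P(\Sigma_v<-x)\le\mathbb P(\Sigma_{-v}>x)+0.01,$$
and so $\mathbb P(|\Sigma_v|>x)\le0.03$.

Let $\varphi$ be the characteristic function of $D_v(\varepsilon)$. On the interval $|\xi|\le1/(100x)$ we get $|\varphi(\xi)^m-1|\le0.07$. By continuity, $\varphi=\exp(m^{-1}\operatorname{Log}\varphi^m)$ on this interval. It follows that $|\varphi^k-1|\le k/(10m)$ there, for $0\le k\le m$.

Average $1-\operatorname{Re}\varphi^k$ over the interval, for $k=1$ and for $k=m-1$. The function $1-\sin y/y$ is at least $c\min(1,y^2)$, and it is at least $1/2$ for $|y|\ge2$. We obtain
$$\mathbb E\min(D_v(\varepsilon)^2,x^2)\lesssim\frac{x^2}m,\qquad \mathbb P\Big(\Big|\sum_{i<m}D_v(\varepsilon_i)\Big|>200x\Big)\le\frac15.\tag{7}$$

*Step 2: large increments.* Let $\omega(t)=\max_{|v|\le1/L}D_v(t)$, and let $v(t)$ be the smallest maximizer. Fix $y\ge400x$ and put $q=\mathbb P(\omega(\varepsilon)>y)$. Let $Q$ count the indices $i\le m$ with
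$$\omega(\varepsilon_i)>y\quad\text{and}\quad\sum_{l\ne i}D_{v(\varepsilon_i)}(\varepsilon_l)\ge-200x.$$
Conditioning on $\varepsilon_i$ and using (7) gives $\mathbb EQ\ge mq/2$. Also $\mathbb EQ^2\le mq+(mq)^2$. Since $Q\ge1$ implies $2g>y$,
$$\frac{mq}{4(1+mq)}\le\mathbb P(2g>y)\le0.01.$$
Thus $mq\le1$, and then $mq\le8\mathbb P(2g>y)$.

Put $\bar\omega=\omega\mathbf 1\{\omega>400x\}$. The tail probability of $\bar\omega(\varepsilon)$ is constant on $(0,400x]$, so $\mathbb P(\bar\omega(\varepsilon)>y)\le8m^{-1}\mathbb P(2g>y)$ for every $y>0$. Integration gives
$$\mathbb E\min(\bar\omega(\varepsilon),T)\le\frac{16}m\,\mathbb E\min(g,T).\tag{8}$$

*Step 3: telescoping.* Put $v=B/L$ and $\bar D_v=\min(|D_v|,400x)$. We have
$$\ell(\varepsilon-B)-\ell(\varepsilon)=\sum_{k=1}^LD_v(\varepsilon-kv)$$
and $D_v\le\bar D_v+\bar\omega$. Consequently
$$\min(\chi,T)\le\sum_{k=1}^L\bar D_v(\varepsilon-kv)+\sum_{k=1}^L\min(\bar\omega(\varepsilon-kv),T).$$
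Since $kv$ is uniform on $[k/(2L),k/L]$, (4) shows that $\varepsilon-kv$ has density at most $Cp$. By (8), the second sum has expectation $O(Lm^{-1}\mathbb E\min(g,T))$.

For the first sum, condition on $B$. Replace $\varepsilon$ by $\varepsilon+U$, where $U$ is independent and uniform on $[0,v]$. The total variation change is at most $m^{-1/2}$, so the expectation changes by $O(Lx/\sqrt m)$.

The average over $k$ of the laws of $kv-U$ is uniform on $[0,B]$. By (4), the average of the densities of $\varepsilon+U-kv$ is therefore at most $Cp$. By (7) and the Cauchy–Schwarz inequality, the first sum has expectation $O(Lx/\sqrt m)$. We have proved that
$$\mathbb E\min(\chi,T)\lesssim\frac{Lx}{\sqrt m}+\frac Lm\,\mathbb E\min(g,T).$$

Let $x$ decrease to $x_0=\inf\{y\ge0:\mathbb P(g>y)\le0.01\}$. Since $\mathbb P(g\ge x_0)\ge0.01$, we have $\min(x_0,T)\le100\,\mathbb E\min(g,T)$. This finishes the proof if $x_0\le T$. If $x_0>T$, use $\min(\chi,T)\le T$ and $L\ge\sqrt m$ instead. ∎

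The lower bounds in Theorems 1 and 2 share one observation. In the test model with $f^*=0$, define the *gain* $\Gamma$ as the largest decrease of the total loss obtainable by fitting the values $f(1/j)$ within their allowed ranges. Define the *cost* of $b\in[1/2,1]$ as
$$\sum_{i:\,x_i=-1}[\ell(\varepsilon_i-b)-\ell(\varepsilon_i)].$$
If some cost is at most $\Gamma$, then some minimizer is nonzero. If the inequality is strict, every minimizer is nonzero. A nonzero $f\in\mathcal H_0$ has $\|f\|^2\ge\mu/4$, where $\mu=\rho_{\mathcal X}(\{-1\})$. In the designs below, all unassigned mass is placed at $0$.

**Proof of Theorem 1.** Put $W=\bar n^{1-\gamma_K}$ and $d_i=W^{-2S_i/s}$ for $0\le i\le K$. Since $S_i=1+rS_{i-1}$,
$$d_0=1,\qquad d_K=W/\bar n=\bar n^{-\gamma_K},\qquad (d_{i-1}^r/d_i)^{s/2}=W.\tag{9}$$
Each ratio $d_{i-1}/d_i$ tends to infinity.

*(i)* Here $\bar n=n$. Rescale the loss and order its terms so that
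$$\ell=\sum_{j=1}^K\beta_j\sigma_j^{-a}(1-G_{\sigma_j}),\qquad \beta_1=\max_j\beta_j=1.$$
By (2), the positive part of the cost of $b=1$ has expectation $O(n\mu)$. It suffices to place mass at most $1/2$ on the points $1/j$ so that $\Gamma\gtrsim W$ with probability bounded below. Markov's inequality then finishes the proof, with $\mu$ a small multiple of $W/n$.

*Step 1: an amplitude that the loss leaves unprotected.* The $K$ open intervals $(d_i,d_{i-1})$ contain at most $K-1$ of the weights $\beta_j$. Choose an interval containing none, and write $d=d_i$. Set
$$u=\min\{\sigma_l\sqrt{d/\beta_l}:\beta_l>d\},$$
and let $j$ attain the minimum. Then $\beta_j\ge d_{i-1}$ and $\sigma_j\le\sigma_1$. Moreover,
$$\beta_l\min(1,u^2/\sigma_l^2)\le d\quad\text{for every }l.\tag{10}$$

Put $V_l=\beta_l\sigma_l^{-1-a/2}$, and choose $k\in\{1,j\}$ with the larger $V_k$. Then $V_k\ge\max(1,V_j)$ and $\sigma_k\ge\sigma_j$. For large $n$ we also have $u\le\sigma_k/2$. The number $m_*=(V_ku/d)^2$ satisfies
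$$m_*\ge\sigma_j^{-a}\beta_j/d\ge\sigma_k^{-a}d_{i-1}/d_i.\tag{11}$$
Substituting $\sigma_j=(\beta_j/V_j)^{2/(2+a)}$ also gives
$$u^{-s}m_*d=V_k^2\sigma_j^{2-s}\beta_j^{s/2-1}d^{-s/2}\ge\beta_j^{\frac{(2-s)(2-a)}{2(2+a)}}d^{-s/2}\ge W.\tag{12}$$
The last inequality follows from (9). Indeed, if $\alpha<1$ then $a=\kappa$ and the exponent of $\beta_j$ is $rs/2$, while if $K=1$ then $\beta_j=1$.

*Step 2: the case $\sigma_k^{-a}>n/2$.* Give the point $1$ mass $1/n$. With probability bounded below, it receives exactly one observation, and the noise $\varepsilon$ of that observation satisfies $1/2\le|\varepsilon|\le1$. Interpolating it gains
$$\ell(\varepsilon)\gtrsim\beta_k\sigma_k^{-a}\gtrsim nd_K=W.$$

*Step 3: the case $\sigma_k^{-a}\le n/2$.* For a small constant $c'\le1/2$, put
$$m=\min(c'm_*,n/2),\qquad N=\lfloor\min(u^{-s},n/(2m))\rfloor\ge1.$$
Give each of the points $1,1/2,\dots,1/N$ mass $m/n$. The values $\pm u$ are allowed at all of them. By (11), $m\sigma_k^a\ge1$ for large $n$. By (12) and $nd\ge W$, we have $Nmd\ge c'W/2$.

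Define $\ell_o$ and $\ell_e$ by $\ell(t\pm u)=\ell(t)\pm\ell_o(t)+\ell_e(t)$. Let $O_l$ be the sum of $\ell_o(\varepsilon)$ over the observations at $1/l$. Let $E$ be the sum of $|\ell_e(\varepsilon)|$ over the observations at all $N$ points. Choosing the better sign at each point gives
$$\Gamma\ge\sum_{l\le N}|O_l|-E.$$
By (1), (2) and (10), $\mathbb EE\lesssim Nmd$.

The function $\ell_o$ is odd, and every term of the loss contributes nonnegatively to it for $t>0$. Hence
$$|\ell_o(t)|\gtrsim\beta_k\sigma_k^{-a-1}u\qquad\text{for }\sigma_k\le|t|\le2\sigma_k.$$
By Lemma 2, the number of observations at $1/l$ with noise in this range is binomial with mean at least $cm\sigma_k^a\ge c$. Apply the Paley–Zygmund inequality to this count. Apply it again to the Rademacher sum $O_l$, conditionally on the inputs and the absolute values of the noises. This shows that $|O_l|\gtrsim\sqrt m\,V_ku$ with probability bounded below.

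If each of $N$ events has probability at least $2c$, then at least $cN$ of them occur with probability at least $c$. So there is a $c>0$, independent of $c'$, such that with probability at least $c$,
$$\sum_{l\le N}|O_l|\ge cN\sqrt m\,V_ku=cNmd\sqrt{m_*/m}\ge cNmd/\sqrt{c'}.$$
Apply Markov's inequality to $E$ and take $c'$ small. Then $\Gamma\ge Nmd\gtrsim W$ with probability at least $c/2$, as required.

*(ii)* For $1\le i\le K$, let $\sigma_i$ be the smallest integer power of two that is at least $d_{i-1}^{2/(2+\kappa)}$. Then $\sigma_1=1$. Also $\sigma_i\ge u_J$, because $d_{i-1}\ge\bar n^{-\gamma_\infty}$. Lemma 4 therefore applies to
$$\ell=\sum_{i=1}^K\sigma_i^{1-a/2}(1-G_{\sigma_i}),$$
and $\Delta(u)\ge d_{i-1}\min(1,u^2/\sigma_i^2)$ for every $i$.

Put $b_0=1$ and $b_i=\sigma_i\sqrt{d_i/d_{i-1}}$. By (9), $b_i^{2-s}/d_i\lesssim W$ for $0\le i\le K$. We have
$$\frac{u^{2-s}}{\Delta(u)}\le\frac{u^{2-s}}{d_{i-1}}+\frac{b_i^2u^{-s}}{d_i}.$$
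The sum of the right side over the dyadic $u\in[b_i,b_{i-1}]$ is $O(W)$. Thus the terms of the series in (6) with $u_k\ge b_K$ sum to $O(W/\bar n)=O(d_K)$. The remaining terms sum to $O((b_K^{2-s}/\bar n)^{1/2})=O(d_K)$. Finally $\Lambda\lesssim d_K$, since $\gamma_K<\gamma_\infty$. ∎

**Proof of Theorem 2.**

*(i)* Put $L=\lceil C_1n^{1/(\kappa+s)}\rceil$, $N=\lfloor L^s\rfloor$ and $m=n/N$, with $C_1$ so large that $m\le c_0L^\kappa$. Give each of the points $1,1/2,\dots,1/N$ mass $1/(2N)$. For a small constant $c'$, put
$$R=c'N\sqrt m/L,\qquad \mu=\frac{\max(R,1)}{10n}\asymp n^{-\gamma_\infty}.$$

By the Chernoff and Markov inequalities, for large $n$ the following holds with probability at least $0.89$: each of the $N$ points receives between $m/4$ and $m$ observations, and the point $-1$ receives at most $R$. Condition on such inputs.

Let $g_l$ be the gain at $1/l$ from values in $[-1/L,1/L]$. These gains are independent, and $\Gamma'=\sum_{l\le N}g_l$ is at most $\Gamma$. Draw $B$ independently and uniformly from $[1/2,1]$. Its cost is at most
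$$\Xi=\sum_{i:\,x_i=-1}[\ell(\varepsilon_i-B)-\ell(\varepsilon_i)]_+.$$
For $\lambda>0$, apply Lemma 5 with $T=1/\lambda$ at each of the $N$ points and average. If $c'$ is small enough, then
$$\mathbb E\min(\lambda\Xi,1)\le\frac{CRL}{N\sqrt m}\sum_l\mathbb E\min(\lambda g_l,1)\le0.02\sum_l\big(1-\mathbb Ee^{-\lambda g_l}\big)\le-0.02\log\mathbb Ee^{-\lambda\Gamma'}.$$

Suppose that $\mathbb Ee^{-\lambda\Gamma'}=e^{-4}$ for some $\lambda$. Then $\mathbb P(\lambda\Xi\ge1)\le0.08$ and $\mathbb P(\lambda\Gamma'\le1)\le e^{-3}$. Hence $\Xi<\Gamma'$ with probability at least $0.87$.

Otherwise, by continuity, $\mathbb Ee^{-\lambda\Gamma'}>e^{-4}$ for all $\lambda$. Letting $\lambda\to\infty$ gives $\mathbb P(\Xi>0)\le0.08$, so $\Xi\le\Gamma'$ with probability at least $0.92$. Since $0.89\cdot0.87>3/4$, the first claim follows.

If $\ell$ is nonconstant and analytic, then $\sum_{i:\,x_i=1}\ell'(\varepsilon_i)\ne0$ almost surely. Thus $\Gamma'>0$ almost surely, and the first case applies. The inequality there is strict, which gives the second claim.

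*(ii)* In Lemma 4 take $\lambda_j=(j+1)^{-2}+(J-j+1)^{-2}$. The terms of the series in (6) with $k>J$ sum to $O(\Lambda)$. The others sum to at most
$$\bar n^{-1}\sum_{k=0}^J\min(k+1,J-k+1)^2\,u_k^{1-\kappa/2-s}.$$
This is $O(\bar n^{-\gamma_\infty})$ if $\kappa+2s\ne2$, and $O(\bar n^{-1}\log^3n)$ otherwise. ∎

**Proof of Theorem 3.**

*(i)* Take $L$ and $N$ as in the preceding proof, and let $\rho_{\mathcal X}$ be uniform on $\{1,1/2,\dots,1/N\}$. Consider the functions with $f(-1)=1$, with $f(1/l)\in\{0,1/L\}$ for $l\le N$, and with value zero elsewhere. Two of them that differ at one point give sample laws at total variation distance at most $\sqrt{n/N}\,h(1/L)\le0.01$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives the lower bound $cL^{-2}\asymp n^{-2/(\kappa+s)}$.

Alternatively, give $-1$ mass $1/(2n)$. This point is unobserved with probability at least $1/2$, so two functions differing only there give the lower bound $c/n$.

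*(ii)* We run a tournament in the manner of Birgé (2006) at each scale. Condition on the inputs. For $0\le k\le J$, take an $\eta_0u_k$-cover of $\mathcal H$ on the sample, as in Lemma 3, where $\eta_0\le1/2$ is a small constant. For two elements $g,g'$ of the cover, put $I(g,g')=\{i:|g_i-g_i'|>u_k\}$. Say that $g'$ *beats* $g$ if
$$\sum_{i\in I(g,g')}[G_{u_k}(y_i-g_i)-G_{u_k}(y_i-g_i')]\le0.$$
Let $\hat g_k$ minimize $\max\{|I(g,g')|:g'\text{ beats }g\}$ over $g$.

Let $g^*$ be an element of the cover approximating $f^*$. For $g=g^*$ and small $\eta_0$, Lemma 1 shows that every summand has mean at least $cu_k^\alpha$ and variance at most $Cu_k^a$. By Bernstein's inequality, $g'$ beats $g^*$ with probability at most $\exp(-c|I(g^*,g')|u_k^\kappa)$.

Hence, with probability at least $1-\delta/2$, for all $k$ every $g'$ that beats $g^*$ satisfies
$$|I(g^*,g')|\lesssim\tau n\zeta_ku_k^{-\kappa}.$$
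One of $\hat g_k$ and $g^*$ beats the other, so the same bound holds for $|I(g^*,\hat g_k)|$.

Let $\hat f\in\mathcal H$ minimize
$$\Phi(f)=\frac1n\sum_{k\le J}u_k^2\,\#\{i:|f(x_i)-\hat g_{k,i}|>2u_k\}.$$
Wherever $|\hat f-f^*|>4u_k$, one of these two functions is more than $2u_k$ from $\hat g_k$. Since $\Phi(\hat f)\le\Phi(f^*)$,
$$\|\hat f-f^*\|_n^2\lesssim u_J^2+\Phi(f^*)\lesssim u_J^2+\frac\tau{\bar n}\sum_{k\le J}u_k^{2-\kappa-s}.$$
Sum the series and apply Lemma 3. ∎

## 4 Examples

The table lists exact exponents of the squared error. The last row has a bounded density with a cusp, for which Theorem 1 covers only $K=1$.

| $\alpha$ | $s$ | One scale | Two scales | Three scales | Best loss | Minimax |
|---|---|---|---|---|---|---|
| 1/2 | 1/2 | 4/5 | 56/61 | 604/629 | 1 | 1 |
| 1/2 | 1 | 2/3 | 16/21 | 98/123 | 5/6 | 1 |
| 2/3 | 3/2 | 4/7 | 14/23 | 43/70 | 8/13 | 12/13 |
| 5/4 | 1 | 2/3 | – | – | 7/10 | 4/5 |

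In the first row, a sum of correntropy losses attains the rate $n^{-1}$ on infinite-dimensional classes, but no fixed number of scales guarantees it. In the second row, $n^{-1}$ is still attainable, but no loss guarantees it.

## 5 Conclusion

Under Linnik noise, a single vanishing scale does not improve the worst-case rate of MCCR. Combining scales does, up to the exponent $\min\{1,(2+\kappa)/(2\kappa+2s)\}$, and no continuous loss goes further. Away from the two critical lines, the upper and lower bounds match up to constants under supremum-norm entropy. Under the complexity assumption of Jing and Yang they match up to logarithms.

The lower bounds use a nonconvex class and input distributions that vary with $n$. They do not address convex classes, penalized estimators or losses selected from the data. The exact rate for $1<\alpha<3/2$ and fixed $K\ge2$ is also not determined here.
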